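\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pop}{\mathbf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Ker}{\mathrm{Ker}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cube}{\mathrm{cube}}

\title{The Sample Complexity of Adaptively Chosen Learning Tasks}
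\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One dataset is often used to fit many models, each chosen after seeing the earlier ones. Bassily et al.\ (STOC, 2016) formalized this with adaptively chosen minimization queries, and answered $k$ such queries by composing $k$ differentially private algorithms. For loss classes of VC dimension $d$ and Littlestone dimension $L$, that approach needs about $L\sqrt{k}$ samples. Recent work shows that a single private answer can cost $L$ samples even when $d$ is constant.

We determine the sample complexity of this problem up to logarithmic factors. At constant accuracy it is
\[
\tilde\Theta\big(\min\{kd,\ \sqrt{kdL}\}\big).
\]
\begin{enumerate}
\item We give a differentially private mechanism that answers $k$ adaptive queries with $\tilde O(\sqrt{kdL}+L)$ samples. It answers $L/d$ queries for the worst-case price of one. For a finite class $\Theta$, it replaces the $\log|\Theta|$ of the exponential mechanism by $\sqrt{d\log|\Theta|}$ in the cost of many queries.
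\item We prove a matching lower bound against all mechanisms, private or not. In particular, sample splitting is optimal for up to $L/d$ queries, and a bound on the VC dimension alone allows essentially no reuse of data.
\end{enumerate}
For realizable queries the bounds are also tight in the accuracy $\alpha$, and scale as $1/\alpha$.
\end{abstract}

\section{Introduction}

Classical learning theory assumes that the model class is fixed before the data are drawn. Under that assumption, about $d+\log k$ samples suffice to fit $k$ classes of VC dimension $d$. In practice an analyst fits a model, inspects it, changes the features or the target, and fits again on the same data. The later classes then depend on the sample, and the classical guarantee is lost. Fresh data for each fit restore it, at a cost of $kd$ samples.

Dwork et al.~\cite{DFHPRR15} showed that differential privacy permits data to be reused. Bassily et al.~\cite{BNSSSU16}, who call this notion \emph{max-KL stability}, proved an optimal theorem transferring accuracy from the sample to the population, and extended it to \emph{minimization queries}. For statistical queries, which ask for a single expectation, the sample complexity is now known: Gribelyuk et al.~\cite{GLL26} achieve $\tilde O(\sqrt k/\alpha+1/\alpha^2)$, matching the lower bounds of~\cite{HU14,SU15}.

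For general minimization queries, the known method is to take a private algorithm for one query and pay a factor $\sqrt k$ for composition~\cite{DRV10}. With the exponential mechanism~\cite{MT07} this gives $\tilde O(\sqrt k\log|\Theta|/\alpha^2)$ samples for a finite parameter set $\Theta$~\cite[Corollary 6.4]{BNSSSU16}. The cost of one query has since been tied to the Littlestone dimension $L\le\log_2|\Theta|$~\cite{ABLMM22,GGKM21,Lyu25}. Moran and Yan~\cite{MY26} showed that $O(L\log L)$ samples suffice for private learning, and Stemmer and Tsfadia~\cite{ST26} showed that more than $L$ can be necessary even at constant VC dimension. Thus neither factor of $L\sqrt k$ can be improved by itself. We show that their product can be improved, and we find the correct bound.

\subsection{Overview of Results}

\paragraph{Learning Queries.}
A mechanism holds $n$ independent samples from an unknown distribution $\Pop$ on a finite universe $\X$. A \emph{learning query} is a class $\Theta$ of loss functions $\theta:\X\to\{0,1\}$. An answer is a member of $\Theta$, and it is $\alpha$-accurate if its expected loss under $\Pop$ is within $\alpha$ of the minimum. The query is \emph{realizable} if that minimum is zero. Binary classification is the main example: the analyst chooses features, labels and a class of predictors, and each $\theta$ records where one predictor errs. Let $\Q_{d,L}$ be the family of queries with VC dimension at most $d$ and Littlestone dimension at most $L$, where $1\le d\le L$.

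\begin{theorem}[Main Theorem]\label{thm:main}
Let $n_*=\min\{kd,\sqrt{kdL}\}$.
\begin{enumerate}
\item There is a mechanism that, with probability $1-\beta$, answers $k$ adaptively chosen queries from $\Q_{d,L}$ to accuracy $\alpha$ using $\tilde O(n_*/\alpha^2)$ samples. For realizable queries, $\tilde O(n_*/\alpha)$ samples suffice.
\item If $d\ge2$, $L\ge8$, $\alpha\le1/8$ and $\beta\le 1/4$, then on a large enough universe every mechanism needs $\tilde\Omega(n_*/\alpha)$ samples, even for realizable queries.
\end{enumerate}
\end{theorem}

Here and below, tildes hide factors polylogarithmic in $k$, $L$ and the inverse accuracy, confidence and stability parameters. They hide no dependence on $|\X|$ or $|\Theta|$. Table~\ref{tab} compares these bounds with earlier ones.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Query type & Splitting or composition & This work\\
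\hline
Finite $\Theta$, VC or pseudo-dimension $d$ & $\min\{kd,\sqrt k\log|\Theta|\}$ & $\min\{kd,\sqrt{kd\log|\Theta|}\}$\\
\hline
$\Q_{d,L}$ & $\min\{kd,L\sqrt k\}$ & $\min\{kd,\sqrt{kdL}\}$, tight\\
\hline
VC dimension $d\ge 2$ only & $kd$ & $kd$, tight\\
\hline
\end{tabular}
\caption{Samples for $k$ adaptive queries at constant accuracy, up to logarithmic factors.}\label{tab}
\end{table}

\paragraph{Beating Composition.}
The upper bound comes from a statement about differential privacy that holds for every dataset.

\begin{theorem}\label{thm:dp}
For $\eps,\delta,\alpha,\beta\in(0,1]$ there is an $(\eps,\delta)$-max-KL stable mechanism that, with probability $1-\beta$, answers $k$ adaptively chosen queries from $\Q_{d,L}$ to accuracy $\alpha$ on its sample, given
\[
n=\tilde O\left(\frac{\sqrt{kdL}+L}{\alpha\eps}\right).
\]
\end{theorem}

The amortized price of stability is therefore the geometric mean of the VC and Littlestone dimensions, although the one-time price can be the Littlestone dimension.

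\subsection{Overview of Techniques}

Consider a finite class, let $N=\ln|\Theta|$, and ignore logarithmic factors and $\alpha$. The exponential mechanism needs inverse temperature $\lambda\approx N/n$, and every query costs every sample point $\lambda^2$ in squared privacy loss. Yet only $n^d$ loss patterns occur on the sample. The large $\lambda$ is needed only because a bad pattern may be shared by $e^N$ times as many hypotheses as a good one.

We divide the weight of each hypothesis $f$ by the total weight of its neighbors $g$, discounted by $e^{-\lambda\,\dist(f,g)}$, where $\dist$ is Hamming distance on the sample. After this \emph{local normalization}, inverse temperature $\eta\approx d/n$ is enough to find a good pattern. The normalizer still depends on the data at rate $\lambda$, but only through points on which $f$ disagrees with a typical neighbor. The expected number of such points is the derivative in $\lambda$ of a log-partition function whose range is only about $d$. For a random $\lambda$ it is therefore about $d/\lambda\approx nd/N$.

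The mechanism samples a neighbor $g$, charges the points where $f$ and $g$ disagree, and retires points that have been charged too often. A typical point is charged $kd/N$ times. Its total squared privacy loss is about $\lambda^2kd/N=kdN/n^2$, which gives $n\approx\sqrt{kdN}$.

To replace $\ln|\Theta|$ by $L$, we show that every Littlestone class has a substitute for the counting measure. This measure depends on the sample, but one sample point changes it only negligibly.

For the lower bound, each query assigns the population to $m$ secret levels, and every useful answer reveals one level that the mechanism's sample contains. A level holds about a $1/m$ fraction of the population. Each answer therefore says about $m$ times as much about the sample as the answer to a statistical query must, and the $\sqrt k$ bound of fingerprinting becomes $\sqrt{km}$.

\paragraph{Related Techniques.}
Selecting among the patterns on a sample underlies the stable learners of Dagan and Feldman~\cite{DF20}. Charging and retiring individual points follows \cite{KMS21,FZ21,CL23}. Our measure for Littlestone classes draws on the irreducibility technique of \cite{GGKM21,Lyu25} and the specifying sets of Heged\H{u}s~\cite{Heg95}. The nearly linear bound for a single learning task is due to Moran and Yan~\cite{MY26}, who also use a notion of rank. The lower bound uses the padding and accusation scheme of \cite{HU14,SU15}, a fingerprinting identity in the style of \cite{DSSUV15}, and a set system modeled on Danzer's iterated cube construction~\cite{Dan84}. That constant VC dimension is compatible with privacy cost at least linear in $L$ was first shown in \cite{ST26}.

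\paragraph{Optimality.}
Theorem~\ref{thm:main} leaves a factor $1/\alpha$ for non-realizable queries. Its lower bound concerns answers in $\Theta$, as in the definition of minimization queries, and is a worst case over $\Q_{d,L}$. The hard classes are very large, so we do not show that $\sqrt{d\log|\Theta|}$ is optimal as a function of $|\Theta|$. This is related to the question of Nissim, Stemmer and Tsfadia~\cite{NST26} on privately learning finite classes, which we do not settle.

\paragraph{Computational Complexity.}
For an explicitly listed class, the mechanism uses $O(n|\Theta|^2)$ arithmetic operations per query. The version that depends only on $L$ is not computationally efficient.

\section{Preliminaries}

\subsection{Queries}
A query is a nonempty $\Theta\subseteq\{0,1\}^\X$. For $f:\X\to[0,1]$ and $\x\in\X^n$, write $f(\Pop)=\E_{z\sim\Pop}f(z)$ and $f(\x)=\frac1n\sum_if(x_i)$. The \emph{population error} of an answer $\theta\in\Theta$ is $\theta(\Pop)-\min_{\theta'\in\Theta}\theta'(\Pop)$. Its \emph{sample error} is defined likewise with $\x$ in place of $\Pop$. We use the following standard facts.
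\begin{itemize}
\item $\VC(\Theta)\le\Ldim(\Theta)\le\log_2|\Theta|$, and $\Ldim(\Theta)$ is the optimal mistake bound of a deterministic online learner. For each $x$, at least one of the two classes $\{\theta\in\Theta:\theta(x)=b\}$ is empty or has smaller Littlestone dimension than $\Theta$~\cite{Lit88}.
\item A class of VC dimension $d$ has at most $(n+1)^d$ patterns on $n$ points~\cite{Sau72}.
\item For a set system of VC dimension $d$, a distribution $\mu$ and $\gamma\le1/2$, some set of $O((d/\gamma)\log(2d/\gamma))$ points meets every member of measure greater than $\gamma$~\cite{HW87}.
\end{itemize}

\subsection{Mechanisms for Adaptive Queries}
The analyst chooses $\Pop$, and the mechanism receives $\x\sim\Pop^n$. In each of $k$ rounds the analyst submits a query, which may depend on all earlier answers, and the mechanism answers it. The mechanism is \emph{$(\alpha,\beta)$-accurate for the population} if, for every analyst, all $k$ population errors are at most $\alpha$ with probability at least $1-\beta$. It is \emph{$(\alpha,\beta)$-accurate for the sample} if the same holds for the sample errors, for every fixed $\x$.

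\subsection{Max-KL Stability}
Two distributions are \emph{$(\eps,\delta)$-close} if the probability of any event under either one is at most $e^\eps$ times its probability under the other, plus $\delta$. A mechanism is \emph{$(\eps,\delta)$-max-KL stable}, or differentially private~\cite{DMNS06}, if for every analyst its transcripts on any two samples that differ in one entry are $(\eps,\delta)$-close. This property is preserved by post-processing.

\section{From Priors to a Stable Mechanism for Many Queries}\label{sec:mech}

For $\G\subseteq\{0,1\}^\X$ and $T\subseteq\X$, a \emph{$T$-cell} is a nonempty set of the form $\{f\in\G:f|_T=\sigma\}$.

\begin{definition}\label{def:prior}
Let $0\le\kappa<1$. An \emph{$(n,N,\kappa)$-prior} for $\Theta$ is a class $\G\supseteq\Theta$ together with a nonnegative measure $\pi_T$ on $\G$ for each $T\subseteq\X$ with $|T|\le n$, such that the following hold.
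\begin{enumerate}
\item[(P1)] Each $f\in\G$ has a distribution $\nu_f$ on $\Theta$ with $\Pr_{\theta\sim\nu_f}[\theta(x)\ne f(x)]\le\kappa/n$ for all $x\in\X$.
\item[(P2)] Each $T$-cell $V$ has $1\le\pi_T(V)\le e^N$.
\item[(P3)] If $T'=T\cup\{x\}$ and $|T'|\le n$, each $T$-cell $V$ has $\sum_{f\in V}|\pi_T(f)-\pi_{T'}(f)|\le\kappa\,\pi_T(V)$.
\end{enumerate}
\end{definition}

By (P1) and a union bound, $\G$ and $\Theta$ have the same patterns on any $n$ points. The counting measure on $\G=\Theta$ is an $(n,\ln|\Theta|,0)$-prior, and the reader may keep this case in mind. Let $C_0$ be a large absolute constant and set
\[
\ell=\ln\frac{C_0k}{\beta\delta},\qquad\kappa=e^{-\ell},\qquad D=2d\ln(n+1)+\ell.
\]

\begin{theorem}\label{thm:mech}
There is an absolute constant $C$ with the following property. Let $\eps,\delta,\alpha,\beta\in(0,1]$ and $N\ge D$. Suppose each query has VC dimension at most $d$ and an $(n,N,\kappa)$-prior, and that
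\begin{equation}\label{eq:n}
n\ge C\cdot\frac{\sqrt{kDN\ell}+N\ell}{\alpha\eps}.
\end{equation}
Then the mechanism $\M$ below is $(\eps,\delta)$-max-KL stable and $(\alpha,\beta)$-accurate for the sample, for $k$ adaptively chosen queries.
\end{theorem}

Fix one prior for each possible query, and put
\[
s=\frac{\alpha n}3,\qquad\lambda_0=\frac Ns,\qquad\eta=\frac Ds,\qquad B=\left\lceil\frac{4kD}N+2\ell\right\rceil.
\]
For $I\subseteq[n]$ let
\[
T(I)=\{x_i:i\in I\},\qquad \loss_I(f)=\sum_{i\in I}f(x_i),\qquad \dist_I(f,g)=|\{i\in I:f(x_i)\ne g(x_i)\}|.
\]
Given $\lambda>0$ and a nonzero measure $\pi$ on $\G$, define
\[
Z_I(f)=\sum_g\pi(g)e^{-\lambda\,\dist_I(f,g)},\qquad W(\lambda)=\sum_f\frac{\pi(f)e^{-\eta\,\loss_I(f)}}{Z_I(f)}.
\]
Let $\Sel(I,\pi)$ be the following distribution on pairs $(f,g)$. Draw $f$ with probability proportional to its term in $W(\lambda)$. Then draw $g$ with probability proportional to its term in $Z_I(f)$.

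\begin{framed}
\noindent\textbf{The mechanism $\M(\x)$.} Every index $i\in[n]$ starts with zero charges. On each query:
\begin{enumerate}
\item Let $I$ be the set of \emph{active} indices, those with fewer than $B$ charges.
\item Draw $\lambda$ uniformly from $[\lambda_0,2\lambda_0]$, and draw $(f,g)\sim\Sel(I,\pi_{T(I)})$.
\item Charge every $i\in I$ with $f(x_i)\ne g(x_i)$ once.
\item Answer with $\theta\sim\nu_f$.
\end{enumerate}
\end{framed}

\subsection{Warmup: A Single Query}

\begin{lemma}\label{lem:one}
Fix $I$ and let $\opt=\min_{\theta\in\Theta}\loss_I(\theta)$. The pair drawn in Step 2 satisfies
\[
\Pr[\loss_I(f)>\opt+2s]\le e^{-\ell},\qquad\Pr[\dist_I(f,g)>2s]\le e^{-\ell},\qquad\E[\dist_I(f,g)]\le\frac{2sD}N.
\]
\end{lemma}

\begin{proof}
Write $\pi=\pi_{T(I)}$. The functions $\loss_I$, $\dist_I$ and $Z_I$ depend only on the $T(I)$-cells of their arguments. There are at most $\Gamma=(n+1)^d$ cells, and $\Gamma^2e^{-D}=e^{-\ell}$. Since $Z_I(V)\ge\pi(V)$, a cell $V$ contributes at most $e^{-\eta\,\loss_I(V)}$ to $W(\lambda)$.

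Fix $\lambda\in[\lambda_0,2\lambda_0]$, and let $V^*$ maximize $\pi(V)e^{-\lambda\,\loss_I(V)}$. Comparing $V^*$ with a cell of loss $\opt$ and using (P2) gives $\loss_I(V^*)\le\opt+N/\lambda\le\opt+s$. Every cell $V$ has $\dist_I(V^*,V)\ge\loss_I(V)-\loss_I(V^*)$, so $\pi(V)e^{-\lambda\,\dist_I(V^*,V)}\le\pi(V^*)$. Hence $Z_I(V^*)\le\Gamma\pi(V^*)$, and
\begin{equation}\label{eq:W}
\Gamma^{-1}e^{-\eta(\opt+s)}\le W(\lambda)\le\Gamma e^{-\eta\,\opt}.
\end{equation}
Cells of loss above $\opt+2s$ therefore have total probability at most $\Gamma^2e^{-\eta s}=e^{-\ell}$.

Next, $Z_I(f)\ge1$ and $\pi(\G)\le\Gamma e^N$. Given $f$, the probability that $\dist_I(f,g)>2s$ is thus at most $\Gamma e^{N-2\lambda s}\le\Gamma e^{-N}\le e^{-\ell}$.

Finally, $\frac{\partial}{\partial\lambda}\frac1{Z_I(f)}=\frac{\E[\dist_I(f,g)\mid f,\lambda]}{Z_I(f)}$, which gives $(\ln W)'(\lambda)=\E[\dist_I(f,g)\mid\lambda]$. Averaging over $\lambda$ and using \eqref{eq:W},
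\[
\E[\dist_I(f,g)]=\frac{\ln W(2\lambda_0)-\ln W(\lambda_0)}{\lambda_0}\le\frac{2\ln\Gamma+\eta s}{\lambda_0}\le\frac{2sD}N.\qedhere
\]
\end{proof}

\subsection{Accuracy for Many Queries}

\begin{proof}[Proof of accuracy in Theorem~\ref{thm:mech}]
Let $Y_j=\min\{1,\dist_I(f,g)/2s\}$ in round $j$. By Lemma~\ref{lem:one}, its mean given the past is at most $D/N$. Since $e^y\le1+2y$ on $[0,1]$, we get $\E\exp(\sum_jY_j)\le\exp(2kD/N)$. So $\sum_jY_j\le2kD/N+\ell$ except with probability $e^{-\ell}$.

By Lemma~\ref{lem:one} and (P1), except with a further probability $3ke^{-\ell}$, every round has $\loss_I(f)\le\opt+2s$, has $\dist_I(f,g)\le2s$, and has $\theta=f$ on the whole sample. On these events the total number of charges is at most $2s(2kD/N+\ell)\le sB$. Hence at most $s$ indices ever become inactive, and every answer satisfies
\[
\loss_{[n]}(\theta)\le\loss_I(f)+s\le\min_{\theta'\in\Theta}\loss_{[n]}(\theta')+3s.
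\]
We have $3s=\alpha n$, and the total failure probability is at most $4ke^{-\ell}\le\beta$.
\end{proof}

\subsection{Stability}

A sample point enters Step 2 through the measure and through the exponents. The first effect is negligible.

\begin{lemma}\label{lem:measure}
Let $i\in I$ and $\eta\le\lambda\le1$. Put $\pi=\pi_{T(I\setminus i)}$ and $\pi'=\pi_{T(I)}$. Then $\Sel(I,\pi)$ and $\Sel(I,\pi')$ are within total variation distance $O(\kappa)$.
\end{lemma}

\begin{proof}
If $\varphi>0$ varies by a factor of at most $e^2$ on each $T(I\setminus i)$-cell, then (P3) gives
\begin{equation}\label{eq:flat}
\textstyle\sum_f|\pi(f)-\pi'(f)|\varphi(f)\le e^2\kappa\sum_f\pi(f)\varphi(f).
\end{equation}
Also, nonnegative measures with $\|\mu-\mu'\|_1\le\zeta\|\mu\|_1$ have normalizations within total variation distance $\zeta$.

Let $Z$ and $Z'$ denote $Z_I$ computed with $\pi$ and $\pi'$. For fixed $f$, apply \eqref{eq:flat} to $\varphi(g)=e^{-\lambda\,\dist_I(f,g)}$. The two conditional laws of $g$ are $O(\kappa)$-close, and $Z'(f)=(1\pm e^2\kappa)Z(f)$. Next apply \eqref{eq:flat} to $\varphi(f)=e^{-\eta\,\loss_I(f)}/Z(f)$, which varies by a factor of at most $e^{\eta+\lambda}$ on a cell. The unnormalized laws of $f$ are $\pi\varphi$ and $\pi'\varphi Z/Z'$, and they differ by $O(\kappa)\|\pi\varphi\|_1$.
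\end{proof}

The next lemma says that the second effect is paid for by the charges, apart from a term in $\eta$.

\begin{lemma}[Main Technical Lemma]\label{lem:moment}
There are absolute constants $c_1,C_1>0$ with the following property. Let $i\in I$, $\eta\le\lambda$, $R=\Sel(I,\pi)$, $Q=\Sel(I\setminus i,\pi)$ and $\chi=\mathbf 1[f(x_i)\ne g(x_i)]$. If $1\le|r|\le c_1/\lambda$ and $C_1r^2\lambda^2\le a\le1$, then
\[
\E_Q\big[(R/Q)^r\,e^{-a\chi}\big]\le\exp(C_1r^2\eta^2).
\]
\end{lemma}

\begin{proof}
Let $p=\E_Q\chi$. The probability of $(f,g)$ under $\Sel(I,\pi)$ is proportional to
\[
\pi(f)\pi(g)\,e^{-\eta\,\loss_I(f)-\lambda\,\dist_I(f,g)}\big/Z_I(f)^2 .
\]
Hence $R/Q=e^Y/\E_Qe^Y$, where
\[
Y=-\eta f(x_i)-\lambda\chi+2u(f),\qquad u(f)=\ln\frac{Z_{I\setminus i}(f)}{Z_I(f)}=-\ln\E_Q[e^{-\lambda\chi}\mid f].
\]
Jensen's inequality gives $0\le u(f)\le\lambda\,\E_Q[\chi\mid f]$. So $|Y|\le2\lambda$ and $\E_QY^2\le3\eta^2+15\lambda^2p$. It follows that $\rho=R/Q-1$ satisfies
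\[
\E_Q\rho=0,\qquad|\rho|=O(\lambda),\qquad\E_Q\rho^2=\frac{\mathrm{Var}_Q(e^Y)}{(\E_Qe^Y)^2}=O(\eta^2+\lambda^2p).
\]
Choose $c_1$ so that $|r\rho|\le1/2$. Then $1/3\le(1+\rho)^r\le1+r\rho+O(r^2\rho^2)$. Since $1-e^{-a}\ge a/2$, there is an absolute constant $C'$ with
\begin{align*}
\E_Q[(1+\rho)^re^{-a\chi}]&=\E_Q[(1+\rho)^r]-(1-e^{-a})\,\E_Q[(1+\rho)^r\chi]\\
&\le1+C'r^2(\eta^2+\lambda^2p)-ap/6.
\end{align*}
With $C_1=6C'$, the terms containing $p$ sum to at most zero.
\end{proof}

\begin{proof}[Proof of stability in Theorem~\ref{thm:mech}]
Fix an analyst, a sample $\x$ and an index $i$. We prove stability of the longer transcript that also records $(\lambda,f,g)$ in each round. Given this transcript, the charges of an index $j$ depend only on $x_j$. Consider three processes, which differ only in the distribution used in Step 2:
\[
\mathsf P:\ \Sel(I,\pi_{T(I)}),\qquad\mathsf R:\ \Sel(I,\pi_{T(I\setminus i)}),\qquad\mathsf Q:\ \Sel(I\setminus i,\pi_{T(I\setminus i)}).
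\]
The process $\mathsf P$ is the real one, and the law of the transcript under $\mathsf Q$ does not depend on $x_i$. Once $i$ is inactive the three distributions coincide. By \eqref{eq:n} we have $\eta\le\lambda\le1$, so Lemma~\ref{lem:measure} and a round-by-round coupling put $\mathsf P$ and $\mathsf R$ within total variation distance $O(k\kappa)$.

Let $t=4\ell/\eps$, let $r\in\{t+1,-t\}$, and let $a=4C_1(t+1)^2\lambda_0^2$. By \eqref{eq:n}, $(t+1)\lambda_0=O(1/C)$, so Lemma~\ref{lem:moment} applies in every round in which $i$ is active. Apply it conditionally on the past, from the last round back to the first. Index $i$ receives at most $B$ charges in every transcript, so
\[
\E_{\mathsf Q}\left[\left(\frac{d\mathsf R}{d\mathsf Q}\right)^r\right]\le\exp\big(aB+C_1k(t+1)^2\eta^2\big).
\]
Using $D\le N$ and \eqref{eq:n}, the exponent is
\[
O\left(\frac{\ell^2}{\eps^2s^2}\,\big(kDN+N^2\ell+kD^2\big)\right)=O(\ell/C^2),
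\]
which is at most $\ell$ for large $C$. Markov's inequality, with $r=t+1$ and with $r=-t$, gives
\[
\Pr_{\mathsf R}\left[\frac{d\mathsf R}{d\mathsf Q}>e^{\eps/2}\right]\le e^{\ell-t\eps/2}=e^{-\ell},\qquad\Pr_{\mathsf Q}\left[\frac{d\mathsf Q}{d\mathsf R}>e^{\eps/2}\right]\le e^{-\ell}.
\]
Thus $\mathsf P$ and $\mathsf Q$ are $(\eps/2,O(ke^{-\ell}))$-close. A sample that differs from $\x$ only in entry $i$ has the same $\mathsf Q$. The two real transcripts are therefore $(\eps,O(ke^{-\ell}))$-close, and the second parameter is at most $\delta$ for large $C_0$.
\end{proof}

\section{From Finite Classes to Littlestone Classes}\label{sec:prior}

\begin{theorem}\label{thm:prior}
Let $\Ldim(\Theta)\le L$ with $L\ge1$, and let $0<\kappa\le1/2$. Then $\Theta$ has an $(n,N,\kappa)$-prior with $N=O(L\log(nL/\kappa))$.
\end{theorem}

Theorem~\ref{thm:dp} follows from Theorems~\ref{thm:mech} and~\ref{thm:prior}, because $D=\tilde O(d)$ and we may take $N=\tilde O(L)$.

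To construct the prior, we give each function a rank and a short certificate. A function suppresses all other functions that match its certificate. The measure is supported on the functions that survive, with weight exponential in the rank.

\subsection{Ranks and Kernels}

Let $K=\mathrm{poly}(nL/\kappa)$ be at least $n$, at least $2L+1$, and at least the size bound for $(\kappa/n)$-nets in VC dimension $L$. Put $M=8K/\kappa$.

For $S\subseteq\X\times\{0,1\}$, write $f\models S$ if $f(x)=b$ for all $(x,b)\in S$. Call $S$ \emph{feasible} if $\Theta_S=\{\theta\in\Theta:\theta\models S\}$ is nonempty, and in that case let
\[
\Phi(S)=2\,\Ldim(\Theta_S)+|S|.
\]
Let $\G$ consist of all $f:\X\to\{0,1\}$ such that every $S$ with $f\models S$ and $|S|\le K$ is feasible. Then $\Theta\subseteq\G$. For $f\in\G$, let the \emph{rank} $r(f)$ be the minimum of $\Phi(S)$ over feasible $S$ with $f\models S$, and fix a minimizer $C_f$. Taking $S=\emptyset$ shows that $|C_f|\le r(f)\le2L$. The \emph{weight} of $f$ is $w(f)=M^{r(f)}$, and $w$ is extended additively to sets.

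Say that $g:\X\to\{0,1\}$ \emph{guides} a feasible $S$ if, for every $x$, the set $S\cup\{(x,1-g(x))\}$ is infeasible or has $\Phi$ at most $\Phi(S)-1$. By the basic property of the Littlestone dimension, every feasible $S$ has a guide.

\begin{claim}\label{clm:guide}
Every $g\in\G$ guides $C_g$.
\end{claim}
\begin{proof}
The set $C_g\cup\{(x,g(x))\}$ has size at most $K$, so it is feasible. Its class has the same Littlestone dimension as $\Theta_{C_g}$, since otherwise its $\Phi$ would be below $r(g)$. So the class for the opposite label is empty or has smaller dimension.
\end{proof}

For $f,g\in\G$ write $f\prec g$ if $f\ne g$ and $f\models C_g$. In that case $f$ satisfies some set $C_g\cup\{(x,1-g(x))\}$, which is feasible because $f\in\G$. By Claim~\ref{clm:guide},
\begin{equation}\label{eq:rank}
f\prec g\quad\Longrightarrow\quad r(f)<r(g).
\end{equation}

Let $V$ be a $T$-cell with $|T|\le n$. Go through $V$ in order of decreasing rank, and keep $f$ unless $f\prec g$ for some $g$ already kept. Call the kept set $\Ker V$. Every member of $V\setminus\Ker V$ is $\prec$ some member of $\Ker V$. By \eqref{eq:rank}, no member of $\Ker V$ is $\prec$ another.

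\begin{claim}\label{clm:spec}
For every $g:\X\to\{0,1\}$ there is a set $T_g$ of at most $K$ points on which at most one $f\in\Ker V$ agrees with $g$. If there is such an $f$, then $g=f$ or $g\prec f$.
\end{claim}
\begin{proof}
If $g\notin\G$, take the points of an infeasible set of size at most $K$ that $g$ satisfies. If $g\in\G\setminus V$, take $T$. In both cases no member of $V$ agrees with $g$ on these points. If $g\in V$, choose $f\in\Ker V$ with $g\models C_f$, and take the points of $C_f$. No other member of $\Ker V$ satisfies $C_f$.
\end{proof}

\begin{claim}\label{clm:total}
If $S$ is feasible and $\Phi(S)\le2L$, then $w(\{f\in\Ker V:f\models S\})\le2M^{\Phi(S)}$.
\end{claim}
\begin{proof}
We use induction on $\Phi(S)$. Let $g$ guide $S$. At most one of the functions in question agrees with $g$ on $T_g$, and its weight is at most $M^{\Phi(S)}$. Each of the others satisfies $S\cup\{(x,1-g(x))\}$ for some $x\in T_g$. Such a set has size at most $2L+1$ and is satisfied by a member of $\G$. It is therefore feasible, and has $\Phi$ at most $\Phi(S)-1$. The total weight is at most $M^{\Phi(S)}+2KM^{\Phi(S)-1}\le2M^{\Phi(S)}$.
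\end{proof}

\begin{claim}\label{clm:dom}
For every $g\in\G$ we have $w(\{f\in\Ker V:f\prec g\})\le(\kappa/4)\,w(g)$.
\end{claim}
\begin{proof}
By Claim~\ref{clm:spec} and \eqref{eq:rank}, each such $f$ disagrees with $g$ at some $x\in T_g$. So $f$ satisfies $C_g\cup\{(x,1-g(x))\}$, which is feasible and has $\Phi$ at most $r(g)-1$. By Claim~\ref{clm:total}, the total weight is at most $2KM^{r(g)-1}=(\kappa/4)w(g)$.
\end{proof}

\subsection{From Kernels to a Prior}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Let $\pi_T(f)=w(f)$ if $f$ is in the kernel of its $T$-cell, and $\pi_T(f)=0$ otherwise.

For (P1), fix $f\in\G$ and a distribution $\mu$ on $\X$. The sets $\{x:\theta(x)\ne f(x)\}$, for $\theta\in\Theta$, form a system of VC dimension at most $L$. They have a $(\kappa/n)$-net of size at most $K$. Some $\theta$ agrees with $f$ on this net, and so $\mu(\theta\ne f)\le\kappa/n$. Since $\mu$ was arbitrary, the minimax theorem gives $\nu_f$.

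For (P2), the kernel is nonempty and all weights are at least $1$. Claim~\ref{clm:total} with $S=\emptyset$ gives $\pi_T(V)\le2M^{2L}$.

For (P3), the $T$-cell $V$ splits into at most two $T'$-cells. Let $V'$ be one of them. Every $f\in\Ker V'\setminus\Ker V$ is $\prec$ some member of $\Ker V$. Claim~\ref{clm:dom}, applied to $V'$, gives
\[
w(\Ker V'\setminus\Ker V)\le(\kappa/4)\,w(\Ker V).
\]
Every $f\in(V'\cap\Ker V)\setminus\Ker V'$ is $\prec$ some $g\in\Ker V'$, and this $g$ cannot lie in $\Ker V$. Claim~\ref{clm:dom}, applied to $V$, bounds the weight of these $f$ by $(\kappa/4)\,w(\Ker V'\setminus\Ker V)$. Thus $\pi_T$ and $\pi_{T'}$ differ on $V'$ by at most $(\kappa/2)\pi_T(V)$. Summing over $V'$ proves (P3).
\end{proof}

\section{Applications}

\subsection{Accuracy for the Population}

We use the monitor argument of Bassily et al.~\cite[Section 3]{BNSSSU16}. We include it because the realizable case needs its multiplicative form.

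\begin{lemma}\label{lem:transfer}
Let $\alpha,\beta\in(0,1]$. Suppose a mechanism is $(\eps,\alpha\beta/40)$-max-KL stable and $(\alpha/10,\alpha\beta/20)$-accurate for the sample. If $\eps\le\alpha/20$, it is $(\alpha,\beta)$-accurate for the population. If all queries are realizable, the same holds for $\eps\le1$.
\end{lemma}

\begin{proof}
Let $H=\lceil1/\beta\rceil\le2/\beta$ and $\delta=\alpha\beta/40$. Fix $\Pop$, and run the interaction on $H$ independent samples $\x_1,\dots,\x_H$. Let $\theta^*$ be the answer of largest population error in all the runs, let $t^*$ be its run, and let $\theta^\circ$ be a population minimizer for the same query. The triple $(\theta^*,\theta^\circ,t^*)$ is an $(\eps,\delta)$-stable function of the $Hn$ sample points.

Let $\psi:\X\to[0,1]$ be determined by this triple. Exchange the $i$th point of $\x_t$ with a fresh $z\sim\Pop$. Stability gives
\[
\E[\mathbf 1_{t^*=t}\,\psi(z)]\le e^\eps\,\E[\mathbf 1_{t^*=t}\,\psi(x_{t,i})]+\delta.
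\]
Averaging over $i$ and summing over $t$,
\begin{equation}\label{eq:monitor}
\E\,\psi(\Pop)\le e^\eps\,\E\,\psi(\x_{t^*})+\alpha/20.
\end{equation}
The expected sample error of $\theta^*$ is at most $\alpha/10+H\alpha\beta/20\le\alpha/5$.

In the general case take $\psi=(1+\theta^*-\theta^\circ)/2$ and use $e^\eps\le1+2\eps$. By \eqref{eq:monitor}, the expected population error of $\theta^*$ is at most $\alpha/5+4\eps+\alpha/10\le\alpha/2$. In the realizable case $\theta^\circ$ vanishes on the support of $\Pop$. Taking $\psi=\theta^*$ bounds the expected population error by $e\alpha/5+\alpha/20<0.6\alpha$.

If a single run failed with probability above $\beta$, that expectation would be at least $(1-(1-\beta)^H)\alpha\ge(1-1/e)\alpha>0.6\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
If $k\ge L/d$, then $L\le\sqrt{kdL}=n_*$, and the result follows from Theorem~\ref{thm:dp} and Lemma~\ref{lem:transfer}. If $k<L/d$, then $n_*=kd$. Answer each query by empirical risk minimization on a fresh block of the sample. By the classical VC bounds, blocks of size $\tilde O(d/\alpha^2)$ suffice, or $\tilde O(d/\alpha)$ for realizable queries.
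\end{proof}

\subsection{Minimization over Finite Sets}

Now let a query be a loss $\Lambda:\X\times\Theta\to[0,1]$, to be minimized in expectation. Its \emph{pseudo-dimension} is the VC dimension of the functions $(z,t)\mapsto\mathbf 1[\Lambda(z,\theta)>t]$, and it is at most $\log_2|\Theta|$.

\begin{corollary}
For losses with $|\Theta|\le S$ and pseudo-dimension at most $d$, there is a mechanism that is $(\alpha,\beta)$-accurate for the population on $k$ adaptively chosen queries given $n=\tilde O(\sqrt{kd\log S}/\alpha^2)$ samples.
\end{corollary}

\begin{proof}
Let $G=\lceil2/\alpha\rceil$, and attach to each sample point an independent uniform $t\in\{0,1/G,\dots,1-1/G\}$. The binary loss $\mathbf 1[\Lambda(z,\theta)>t]$ has mean between $\Lambda(z,\theta)$ and $\Lambda(z,\theta)+\alpha/2$. These binary losses have VC dimension at most $d$ and Littlestone dimension at most $\log_2S$. Apply Theorem~\ref{thm:main} with accuracy $\alpha/2$.
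\end{proof}

\section{Tightness of Our Results}\label{sec:lower}

The following theorem is part 2 of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $L\ge\max\{d,8\}$ and $\alpha\le1/8$. For all $n$ and $k$ there is a finite universe on which any mechanism with $n$ samples that is $(\alpha,1/4)$-accurate for the population, for $k$ adaptively chosen realizable queries from $\Q_{d,L}$, must satisfy
\[
n\,\log^{3/2}(nL)=\Omega\left(\frac{\min\{kd,\sqrt{kdL}\}}\alpha\right).
\]
\end{theorem}

\subsection{A Traceable Class of VC Dimension Two}

Fix integers $m\ge1$ and $q\ge2$. Let $Y_0$ be a one-point set, and let $Y_j$ be the set of functions $Y_{j-1}\to[q]$. For $y\in Y_j$ and $A\subseteq Y_{j-1}$ put
\[
\cube(y,A)=\{y'\in Y_j:y'\text{ agrees with }y\text{ outside }A\}.
\]
Define families of \emph{flats} by $\F_0=\{\emptyset\}$ and $\F_j=\{\emptyset\}\cup\{\cube(y,A):y\in Y_j,\ A\in\F_{j-1}\}$. Any member of a cube can serve as its base point $y$. We also have $\cube(y,\emptyset)=\{y\}$ and
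\begin{equation}\label{eq:cube}
\cube(y,A)\cap\cube(y,A')=\cube(y,A\cap A').
\end{equation}

\begin{lemma}\label{lem:dims}
The class of functions $A\mapsto\mathbf 1[y\notin A]$ on $\F_m$, indexed by $y\in Y_m$, has VC dimension at most $2$ and Littlestone dimension at most $m$.
\end{lemma}

\begin{proof}
We check three properties of $\F_j$ by induction on $j$. All are trivial for $j=0$.

First, $\F_j$ is closed under intersection, by \eqref{eq:cube}.

Second, a strictly decreasing chain of nonempty flats has at most $j$ members. Its members share a base point, and their free sets form a strictly decreasing chain in $\F_{j-1}$ with at most one empty member.

Third, among any three flats, one contains the intersection of the other two. This is clear if two of them are disjoint. Otherwise they are cubes whose prescribed values are pairwise compatible, so they share a base point. Then \eqref{eq:cube} reduces the claim to $\F_{j-1}$.

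By the third property, no three flats are shattered. For the Littlestone dimension, consider the online learner that keeps the intersection $F$ of all flats seen with loss $0$, starting from $F=Y_m$, and predicts loss $0$ exactly when $A\supseteq F$. Each mistake replaces $F$ by a strictly smaller nonempty flat. By the second property there are at most $m$ mistakes.
\end{proof}

Draw $y_j\in Y_j$ independently and uniformly for $0\le j\le m$. For $1\le i\le m$, let $A_i^i=\{y_i\}$ and $A_i^j=\cube(y_j,A_i^{j-1})$ for $j>i$. Put $A_i=A_i^m$ and $A_{m+1}=\emptyset$. We call $(A_1,\dots,A_m)$ a \emph{random chain}. Note that $y_j\in A_i^j$ for $j\ge i$, so $y_m$ lies in all of $A_1,\dots,A_m$.

\begin{lemma}\label{lem:trace}
If $\hat y\in Y_m$ is computed from $(A_j)_{j\ne i}$ and independent randomness, then $\Pr[\hat y\in A_i\setminus A_{i+1}]\le1/q$.
\end{lemma}

\begin{proof}
Condition on all of $y_0,\dots,y_m$ except the single coordinate $v=y_i(y_{i-1})$, which is uniform in $[q]$. For $j>i$, the flat $A_j$ does not depend on $y_i$. For $j<i$ we have $y_{i-1}\in A_j^{i-1}$, so $A_j^i$ does not depend on $v$, and neither does $A_j$. Hence $\hat y$ is independent of $v$.

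Two values of $v$ give disjoint sets $A_i^i$. By \eqref{eq:cube}, the two resulting flats $A_i$ intersect exactly in $A_{i+1}$. So at most one value of $v$ puts $\hat y$ in $A_i\setminus A_{i+1}$.
\end{proof}

\subsection{The Attack}

Set
\[
b=\min\{\lfloor d/2\rfloor,\lfloor L/8\rfloor\},\quad m=\lfloor L/b\rfloor,\quad q=16m,\quad\Delta=2\ln(16mn),\quad\tau=10\sqrt{ek\Delta/m}.
\]
Then $m\ge8$, $b=\Omega(d)$ and $bm=\Omega(L)$.

There are $b$ \emph{groups}, each with $100n$ \emph{identities}. A \emph{message} is a flat of $\F_m$ or a blank. Identify the set of messages with $\mathbb Z_R$. The universe consists of a dummy point and all pairs $(u,r)$ with $u$ an identity and $r\in\mathbb Z_R^k$. The analyst draws an independent uniform pad $r_u\in\mathbb Z_R^k$ for each identity. The distribution $\Pop$ gives mass $1-8\alpha$ to the dummy and spreads the rest evenly over the points $(u,r_u)$.

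\begin{framed}
\noindent\textbf{The analyst.} Each identity starts with score $0$, and is \emph{live} while its score is below $\tau$. In round $t$:
\begin{enumerate}
\item Independently for each group, draw a random chain $A_1,\dots,A_m$ and independent uniform $\xi_1,\dots,\xi_m\in[0,\Delta]$. Let $p_i=e^{-\xi_i}/\sum_je^{-\xi_j}$. Give each live identity $u$ of the group an independent level $\iota_u\sim p$ and the message $A_{\iota_u}$. Other identities get the blank.
\item Let $c_u$ be the message of $u$ plus $r_{u,t}$. Submit the query whose parameters are tuples with one point $\hat y\in Y_m$ per group. The loss at $(u,r)$ is $1$ exactly when $c_u-r_t$ is a flat that misses the point $\hat y$ of $u$'s group. The loss at the dummy is $0$.
\item For each group, take its point $\hat y$ from the answer, and let $J$ be the largest $i$ with $\hat y\in A_i$. If there is none, put $J=\bot$. If $J\ne\bot$, add
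\[
\frac{\xi_J}\Delta\,\big(\mathbf 1[\iota_u=J]-p_J\big)
\]
to the score of each live identity $u$ in the group.
\end{enumerate}
\end{framed}

The groups have separate parameters and disjoint sets of points. By Lemma~\ref{lem:dims}, each query has VC dimension at most $2b\le d$ and Littlestone dimension at most $bm\le L$. Each query is realizable: choose $y_m$ in every group.

Let $I$ be the set of identities that occur in the sample. For $u\notin I$, the pad $r_{u,t}$ is unknown to the mechanism and is first used in round $t$. So $c_u$ is uniform and independent of the round's other choices. Given the sample and the past, the answer in round $t$ therefore depends on those choices only through the messages of the identities in $I$. We condition on the sample in the next two claims.

\begin{claim}\label{clm:sound}
Each $u\notin I$ ever stops being live with probability at most $1/100$.
\end{claim}

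\begin{proof}
Given the past and $\xi$, the level $\iota_u$ is independent of $J$. The score of $u$ is thus a martingale, and each increment has conditional variance at most $\E\max_ip_i$.

Let $X$ count the $\xi_j$, other than the smallest, that are within $1$ of the smallest. Then $\max_ip_i\le e/(1+X)$. Given the smallest, $X$ is binomial with $m-1$ trials and success probability at least $1/\Delta$. Hence $\E[1/(1+X)]\le\Delta/m$. The final score has mean zero and variance at most $ek\Delta/m=\tau^2/100$. A score is frozen once it reaches $\tau$, so Chebyshev's inequality finishes the proof.
\end{proof}

\begin{claim}\label{clm:gain}
Fix a round and a group, and condition on the past. The expected total increase in the scores of the group's identities in $I$ is at least $(\Pr[J\ne\bot]-1/4)/\Delta$.
\end{claim}

\begin{proof}
Let $I'$ be the set of live identities of the group that lie in $I$, and let $G_i(\xi)=\Pr[J=i\mid\xi]$. The law of $J$ depends on $\xi$ only through the levels of $I'$. Since $\partial\ln p_j/\partial\xi_i=-(\mathbf 1[j=i]-p_i)$,
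\[
-\frac{\partial G_i}{\partial\xi_i}=\E\Big[\mathbf 1[J=i]\sum_{u\in I'}\big(\mathbf 1[\iota_u=i]-p_i\big)\ \Big|\ \xi\Big].
\]
Integrating by parts in $\xi_i$, the expected increase equals
\[
\sum_i\E\left[-\frac{\xi_i}\Delta\,\frac{\partial G_i}{\partial\xi_i}\right]=\frac1\Delta\sum_i\Big(\E[G_i]-\E\big[G_i|_{\xi_i=\Delta}\big]\Big).
\]
We have $\sum_i\E[G_i]=\Pr[J\ne\bot]$, so it remains to bound the boundary terms.

Set $\xi_i=\Delta$. Except with probability $2^{1-m}$, some other $\xi_j$ is at most $\Delta/2$. In that case $p_i\le e^{-\Delta/2}$, and some member of $I'$ has level $i$ with probability at most $ne^{-\Delta/2}$. If no member has level $i$, Lemma~\ref{lem:trace} shows that $J=i$ with probability at most $1/q$. The boundary terms thus sum to at most $m(2^{1-m}+ne^{-\Delta/2}+1/q)\le3/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
At most a $1/100$ fraction of the identities lie in $I$. By Claim~\ref{clm:sound}, the expected fraction that are not live is at most $2/100$ in every round.

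In a group with $J=\bot$, every live identity has loss $1$. So if an answer is $\alpha$-accurate, the fraction of groups with $J=\bot$ is at most $1/8$ plus the fraction of identities that are not live. The expected fraction of such groups in each round is therefore at most $1/4+1/8+2/100<1/2$.

By Claim~\ref{clm:gain}, the expected total final score of $I$ is at least $kb/(4\Delta)$. On the other hand, no score exceeds $\tau+1$, and $\E|I|\le8\alpha n$. Hence
\[
n\ge\frac{kb}{32\,\alpha\Delta(\tau+1)}=\Omega\left(\frac{\min\{kb,\ b\sqrt{km}\}}{\alpha\Delta^{3/2}}\right).
\]
The theorem follows because $b=\Omega(d)$, $b^2m=\Omega(dL)$ and $\Delta=O(\log(nL))$.
\end{proof}

With Lemma~\ref{lem:transfer}, Theorem~\ref{thm:lower} also shows that Theorem~\ref{thm:dp} is optimal up to logarithmic factors, for these $d$ and $L$, when $k\ge L/d$, $\eps=1$, $\alpha\le1/80$ and $\beta,\delta\le\alpha/16$.

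\end{document}
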